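# Distance Functions with a Lower Slope Bound: Sharp Thresholds for Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distance function from a prox-regular set has slope one at nearby outside points. We study the singularities which can appear, in a Hilbert space, when this slope is only bounded below by a constant $\alpha$. If $\alpha>\sqrt3/2$, the local homology of the set at each point has total dimension at most one over every field, whereas this dimension is unbounded for $\alpha=\sqrt3/2$. If $\alpha>1/\sqrt2$, each local Betti number is bounded in terms of $\alpha$ and its degree only, whereas every finite simplicial complex is the link of a polyhedral cone with $\alpha=1/\sqrt2$. Up to homotopy and iterated suspension, every finite complex already occurs for each $\alpha<0.8577\ldots$, within one percent of the first threshold. The same results hold for the sets of minimizers of functions with Lipschitz gradient satisfying the Polyak–Łojasiewicz inequality. The two sharp thresholds then become the condition numbers $5/3$ and $3$.

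**Keywords** Distance function · Prox-regularity · Positively $\alpha$-far set · Polyak–Łojasiewicz inequality · Local homology · Independence complex

**Mathematics Subject Classification (2020)** 49J52 · 49J53 · 55N10 · 05E45

## 1 Introduction

Prox-regular sets [6, 19] have convex tangent cones, and they are characterized by properties of their distance functions. In particular, Nacry and Thibault [16] obtain the prox-regularity of exterior sets and the semiconvexity of the distance function from the fact that the latter grows at unit speed along normal rays. Sets whose distance function only has slope at least $\alpha$ are known as *positively $\alpha$-far* sets in the theory of sweeping processes [9, 12], and as sets of positive *$\mu$-reach* in geometric inference [3, 13]. They may have reentrant corners and may branch.

A parallel situation arises in optimization. The minimizers of a $C^2$ function satisfying the Polyak–Łojasiewicz (PŁ) inequality [20] locally form a manifold [22]. This fails for functions which merely have a Lipschitz gradient, and without smoothness every closed set can occur [7].

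This paper asks which singularities are compatible with a given slope $\alpha$, or with a given PŁ condition number $\kappa$. The two parameters correspond through $\kappa=2/\alpha^2-1$. Writing $b_n$ for the local Betti numbers at a point, over any field, we prove the following (Theorem 4).

| Slope | Condition number | Local topology |
|---|---|---|
| $\alpha>\sqrt3/2=0.8660\ldots$ | $\kappa<5/3$ | $\sum_n b_n\le1$ |
| $\alpha=\sqrt3/2$ | $\kappa=5/3$ | $b_n=2^n$ occurs for every $n$ |
| $\alpha<0.8577\ldots$ | $\kappa>1.7184\ldots$ | every finite complex occurs as a link, up to homotopy and iterated suspension |
| $\alpha>1/\sqrt2$ | $\kappa<3$ | $b_n$ is bounded in terms of $n$ and $\alpha$ (resp. $\kappa$) |
| $\alpha=1/\sqrt2$ | $\kappa=3$ | every finite complex occurs as a link, up to homeomorphism |

The upper bounds hold in every Hilbert space. The examples are polyhedral cones in Euclidean spaces whose dimension depends on the complex. We do not know whether $0.8577\ldots$ can be replaced by $\sqrt3/2$ in the third row.

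The main new tool is Theorem 1. It associates to any finite graph of spectral radius $\lambda\geq 1$ a cone whose link is the independence complex of the graph and whose distance function has slope at least $\sqrt{(1+1/\lambda)/2}$. It is combined with graph transformations going back to Csorba [4] and Barmak [1].

The closest earlier results to our upper bounds are the sphere theorems of Lytchak and Nagano [15, Theorem 1.5] and of Petrunin [18], which also exploit the absence of three mutually distant points. They concern geodesically complete spaces with curvature bounded above and smooth submanifolds of a ball, respectively. Our proofs borrow the zero-divisor argument of Farber [5] and an induction over skeleta in the spirit of Grove and Petersen [8].

Section 2 fixes the notation and passes from $\alpha$-far sets to the PŁ inequality. The cones are constructed in Section 3, and the upper bounds are proved in Section 4. Section 5 brings the two parts together.

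## 2 Notation and Preliminaries

Let $\mathcal H$ be a real Hilbert space, with unit sphere $\mathbb S$. Open and closed balls are denoted by $B(x,r)$ and $B[x,r]$. In all that follows, $S$ is a nonempty closed subset of $\mathcal H$ and $d_S$ is its distance function.

### 2.1 Slope of the Distance Function

The function
$$F_S(z):=\tfrac12\|z\|^2-\tfrac12d_S^2(z)=\sup_{x\in S}\Big(\langle z,x\rangle-\tfrac12\|x\|^2\Big)$$
is convex and continuous (see [16, Proposition 7(a)]). The Clarke subdifferential of $d_S$ therefore satisfies $d_S(z)\,\partial_Cd_S(z)=z-\partial F_S(z)$ for $z\notin S$.

**Definition 1** Let $\alpha\in]0,1]$. The set $S$ is *$\alpha$-far on* an open set $U$ if $\|\xi\|\ge\alpha$ for all $z\in U\setminus S$ and $\xi\in\partial_Cd_S(z)$. Equivalently,
$$\|z-\zeta\|\ge\alpha\,d_S(z)\quad\text{for all } z\in U,\ \zeta\in\partial F_S(z).\tag{1}$$

We say that $S$ is $\alpha$-far *near* $\bar x\in S$ if this holds on a neighborhood of $\bar x$, and *globally* if $U=\mathcal H$. Positively $\alpha$-far sets [9, 12] are $\alpha$-far near each of their points. Prox-regular sets have this property with $\alpha=1$ (see [16, Proposition 1]).

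### 2.2 The Polyak–Łojasiewicz Inequality

**Definition 2** Let $\kappa\ge1$. The set $S$ is a *$\kappa$-PŁ set* near $\bar x\in S$ (resp. globally) if it is the set of minimizers of a function $g:\mathcal H\to\mathbb R$ which has an $L$-Lipschitz gradient for some $L>0$ and satisfies
$$\|\nabla g(z)\|^2\ge\frac{2L}{\kappa}\big(g(z)-\min g\big)$$
for all $z$ near $\bar x$ (resp. for all $z\in\mathcal H$).

The next proposition uses a sup-convolution, as in Lasry and Lions [14].

**Proposition 1** *If $S$ is $\alpha$-far near $\bar x$ (resp. globally), then it is a $\kappa$-PŁ set near $\bar x$ (resp. globally) with $\kappa=2/\alpha^2-1$.*

*Proof* Set
$$g(z):=\sup_{w\in\mathcal H}\Big(\tfrac12d_S^2(w)-\|w-z\|^2\Big)=\|z\|^2-\min_{w\in\mathcal H}\Big(F_S(w)+\tfrac12\|w-2z\|^2\Big).$$
Since $d_S$ is $1$-Lipschitz, we have $\frac12d_S^2\le g\le d_S^2$. Hence $\min g=0$ and $S$ is the set of minimizers.

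Let $w:=\operatorname{prox}_{F_S}(2z)$ and $\zeta:=2z-w\in\partial F_S(w)$. By the standard properties of Moreau envelopes [2], $g$ is differentiable and
$$\nabla g(z)=w-\zeta=2(w-z).$$
The mapping $2\operatorname{prox}_{F_S}-\mathrm{Id}$ is nonexpansive, so $\nabla g$ is $2$-Lipschitz. In particular, $w\to\bar x$ as $z\to\bar x$.

We also have $g(z)=\frac12d_S^2(w)-\frac14\|\nabla g(z)\|^2$. Applying (1) at $w$ gives
$$\|\nabla g(z)\|^2\ge\alpha^2\Big(2g(z)+\tfrac12\|\nabla g(z)\|^2\Big),$$
that is, $\|\nabla g(z)\|^2\ge 4g(z)/\kappa$. □

### 2.3 Local Homology

We use singular homology with coefficients in an arbitrary fixed field $\mathbb F$, and we refer to [10] for algebraic topology. The *local Betti numbers* of $S$ at $\bar x\in S$ are
$$b_n(S,\bar x):=\dim_{\mathbb F}H_n\big(S,S\setminus\{\bar x\}\big).$$
The *link* of a closed cone $K$ is $K\cap\mathbb S$. With any coefficients, one has
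$$H_n\big(K,K\setminus\{0\}\big)\cong\widetilde H_{n-1}(K\cap\mathbb S).\tag{2}$$

We also need Rankin's inequality [21]. If $x_1,\dots,x_N\in B[0,R]$ have mutual distances at least $\delta$, then
$$\frac{N-1}{N}\,\delta^2\le2R^2.\tag{3}$$
This follows from $\sum_{i,j}\|x_i-x_j\|^2\le2N\sum_i\|x_i\|^2$.

## 3 Cones Associated to Graphs

Let $G$ be a finite simple graph with edge set $E$ and adjacency matrix $A$. Denote by $\lambda(G)$ the largest eigenvalue of $A$. A set of vertices is *independent* if it contains no edge. The independent sets form a simplicial complex $\operatorname{Ind}(G)$.

Fix $\tau\in[0,1]$ with $\tau\lambda(G)\le1$. The matrix $\mathrm{Id}-\tau A$ is positive semidefinite, so it is the Gram matrix of a family $(x_i)$ in a Euclidean space. Thus the $x_i$ are unit vectors, $\langle x_i,x_j\rangle=-\tau$ if $ij\in E$, and the other pairs are orthogonal. Define the polyhedral cone
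$$K(G,\tau):=\Big\{\sum_i a_ix_i:\ a_i\ge0\ \text{for all } i,\ \ \{i:a_i>0\}\text{ is independent}\Big\}.$$

The nearest points in this cone will correspond to independent sets of maximal weight. We begin with two inequalities for such sets. The exchange used for (a) is of the kind introduced by Nemhauser and Trotter [17].

**Lemma 1** *Let a real $t_i>0$ be given for each vertex, and put $w(J):=\sum_{i\in J}t_i^2$. Let $I$ be a random independent set, each of whose values maximizes $w$ among independent sets. With $p_i:=\mathbb P(i\in I)$ and $q_i:=1-p_i$, the following hold.*

*(a)* $\ \Phi_0:=\sum_i q_i\big(q_i-\tfrac12\big)t_i^2\ge0$.

*(b)* $\ \Phi_1:=\sum_{ij\in E}(1-2p_ip_j)\,t_it_j-\sum_ip_iq_it_i^2\ge0$.

*Proof* Note first that $p_i+p_j\le1$ whenever $ij\in E$.

(a) For $s\in]0,1/2[$, let $J_s:=\{i:q_i\le s\}$ and $J_s':=\{i:q_i\ge1-s\}$. These sets are disjoint, and every neighbor of a vertex of $J_s$ belongs to $J_s'$. Hence $(I\cup J_s)\setminus J_s'$ is independent. The maximality of $I$ then gives $w(J_s\setminus I)\le w(I\cap J_s')$. Taking expectations, we get
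$$\sum_{i\in J_s}q_it_i^2\le\sum_{i\in J_s'}p_it_i^2\le\sum_{i\in J_s'}q_it_i^2 .$$
Integration over $s\in]0,1/2[$ yields
$$\sum_{q_i<1/2}q_i\big(\tfrac12-q_i\big)t_i^2\le\sum_{q_i>1/2}q_i\big(q_i-\tfrac12\big)t_i^2,$$
which is (a).

(b) Let $I'$ be an independent copy of the random set $I$, and let $E'$ be the set of edges contained in $I\cup I'$. In each edge of $E'$ choose an endpoint with the smaller value of $t$, and let $C$ be the set of chosen vertices. The set $(I\cup I')\setminus C$ is independent, so its weight is at most $w(I)$. Consequently,
$$w(I'\setminus I)\le w(C)\le\sum_{ij\in E'}t_it_j .$$
An edge $ij$ belongs to $E'$ with probability $2p_ip_j$. Taking expectations, we obtain
$$\sum_ip_iq_it_i^2\le\sum_{ij\in E}2p_ip_j\,t_it_j .$$
Since $p_ip_j\le1/4$ on edges, we have $2p_ip_j\le1-2p_ip_j$, and (b) follows. □

**Theorem 1** *Let $G$ be a finite graph and let $\tau\in[0,1]$ with $\tau\lambda(G)\le1$. The cone $K:=K(G,\tau)$ has the following properties.*

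*(a) Its link is homeomorphic to $\operatorname{Ind}(G)$.*

*(b) It is globally $\alpha$-far with $\alpha=\sqrt{(1+\tau)/2}$.*

*Proof* (a) Let $a,a'$ be nonnegative vectors with independent supports. Then $a^\top Aa=a'^\top Aa'=0$, hence
$$\Big\|\sum_i(a_i-a_i')x_i\Big\|^2=\|a-a'\|^2+2\tau\,a^\top Aa'\ge\|a-a'\|^2 .$$
The mapping $a\mapsto\sum_ia_ix_i$ is thus injective on such vectors, and it preserves their norms. This gives (a).

(b) Fix $z$ and put $t_i:=\langle z,x_i\rangle$. The vectors indexed by an independent set are orthonormal, so
$$F_K(z)=\tfrac12\max_{I\text{ independent}}\ \sum_{i\in I}\max\{t_i,0\}^2 .$$
From now on we keep only the vertices with $t_i>0$, and $A$, $E$ refer to the subgraph they induce. Its largest eigenvalue is at most $\lambda(G)$.

The function $F_K$ is a maximum of finitely many convex $C^1$ functions. Therefore each $\zeta\in\partial F_K(z)$ has the form $\zeta=\sum_ip_it_ix_i$, with $(p_i)$ as in Lemma 1, and $2F_K(z)=\sum_ip_it_i^2$. It follows that
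$$d_K^2(z)=\|z\|^2-\sum_ip_it_i^2,\qquad
\|z-\zeta\|^2=\|z\|^2+\sum_i(p_i^2-2p_i)t_i^2-2\tau\sum_{ij\in E}p_ip_jt_it_j.\tag{4}$$

We claim that
$$(1-\tau)\|z\|^2\ge(1-\tau)\sum_it_i^2+2\tau\sum_{ij\in E}t_it_j.\tag{5}$$
Take $s\in[0,\tau]$ with $s<1$ and $s\lambda(G)<1$. The vector
$$v:=(\mathrm{Id}-sA)^{-1}t=\sum_{m\ge0}s^mA^mt$$
is nonnegative. Expanding $\|z-\sum_iv_ix_i\|^2\ge0$, we find
$$\|z\|^2\ge2v^\top t-v^\top(\mathrm{Id}-\tau A)v\ge2v^\top t-v^\top(\mathrm{Id}-sA)v=\sum_{m\ge0}s^m\,t^\top A^mt .$$
For $m\ge1$ one has $A^{m+2}\ge A^m$ entrywise, since a walk can be prolonged by going back and forth along its last edge. Moreover,
$$t^\top A^2t\ge\sum_i\deg(i)\,t_i^2\ge t^\top At .$$
Thus $t^\top A^mt\ge t^\top At$ for every $m\ge1$, and so $(1-s)\|z\|^2\ge(1-s)\|t\|^2+s\,t^\top At$. Letting $s\to\tau$ proves (5).

Combining (4) and (5), we arrive at
$$\begin{aligned}
\|z-\zeta\|^2-\frac{1+\tau}{2}\,d_K^2(z)
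&\ge\sum_iq_i\Big(q_i-\frac{1+\tau}{2}\Big)t_i^2+\tau\sum_{ij\in E}(1-2p_ip_j)t_it_j\\
&=(1-\tau)\Phi_0+\tau\Phi_1 .
\end{aligned}$$
The last expression is nonnegative by Lemma 1, so (1) holds. □

To obtain a large slope, we must lower $\lambda(G)$ while keeping track of $\operatorname{Ind}(G)$. The following operation does so at the cost of a suspension. It contains the edge subdivision of Csorba [4]; see also Barmak [1] for reductions of this type. We include its short proof.

**Lemma 2** *Let the neighbors of a vertex $v$ of $G$ be partitioned into $N_1$ and $N_2$. Form $G'$ by replacing $v$ with a path $v_1,a,b,v_2$, where $v_1$ is joined to $N_1$ and $v_2$ to $N_2$. Then $\operatorname{Ind}(G')$ is homotopy equivalent to the suspension of $\operatorname{Ind}(G)$.*

*Proof* Let $X_a$, $X_b$, $X_0$ be the complexes of those sets which remain independent in $G'$ after adding $\{a\}$, $\{b\}$, $\{v_1,v_2\}$ respectively. All three are cones. An independent set outside $X_a\cup X_b$ contains both $v_1$ and $v_2$, so they cover $\operatorname{Ind}(G')$.

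The intersection $X_a\cap X_0$ is a cone with apex $v_2$, hence $X_a\cup X_0$ is contractible. Further, $(X_a\cup X_0)\cap X_b$ is isomorphic to $\operatorname{Ind}(G)$, with $v_1$ in the role of $v$. The conclusion follows, since a union of two contractible subcomplexes is homotopy equivalent to the suspension of their intersection. □

The number $3/\sqrt2$ below is one of Hoffman's limit points of spectral radii [11].

**Proposition 2** *Let $X$ be a finite simplicial complex. The following hold.*

*(a) There is a finite graph $G$ such that $\operatorname{Ind}(G)$ is homeomorphic to $X$.*

*(b) For every $\varepsilon>0$, there is a finite graph $G$ with $\lambda(G)\le3/\sqrt2+\varepsilon$ such that $\operatorname{Ind}(G)$ is homotopy equivalent to an iterated suspension of $X$.*

*Proof* (a) Take as vertices the nonempty faces of $X$, and join two faces when neither contains the other. Then $\operatorname{Ind}(G)$ is the barycentric subdivision of $X$.

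(b) Start from the graph in (a). Applying Lemma 2 with $|N_1|=2$ replaces a vertex of degree $d\ge4$ by vertices of degrees $3,2,2,d-1$. After finitely many steps we obtain a graph $G_0$ of maximal degree at most $3$.

Applying Lemma 2 with $|N_1|=1$ replaces an edge by a path of length $4$. For any positive integer $\ell\equiv1\pmod 3$, we may therefore replace each edge of $G_0$ by a path of length $\ell$. Call $G$ the resulting graph.

Define a positive vector $y$ by giving the value $2^{-j/2}+2^{-(\ell-j)/2}$ to the $j$-th vertex of each such path, for $0\le j\le\ell$. All vertices of $G_0$, including isolated ones, receive the value $1+2^{-\ell/2}$. At an interior vertex $i$ of a path, $(Ay)_i=\frac3{\sqrt2}y_i$. At a vertex $i$ of $G_0$,
$$(Ay)_i\le\frac3{\sqrt2}\big(1+2^{1-\ell/2}\big)\le\frac3{\sqrt2}\big(1+2^{-\ell/2}\big)y_i .$$
Hence $\lambda(G)\le\frac3{\sqrt2}(1+2^{-\ell/2})$, and it suffices to take $\ell$ large. □

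## 4 Local Homology of Sets of Minimizers

Throughout this section, $S$ is a $\kappa$-PŁ set near $\bar x$. We translate so that $\bar x=0$, and we fix $\mu\in]0,2/(\kappa+1)[$. Put $\beta:=\sqrt\mu<1$.

The first step replaces $g$ by a function better adapted to the distance.

**Lemma 3** *There is a function $f:\mathcal H\to[0,+\infty[$ with $f^{-1}(0)=S$, whose gradient is Lipschitz with a constant $\Lambda$ depending only on $\kappa$ and $\mu$, such that*
$$f\le\tfrac12d_S^2\ \text{ on }\mathcal H\qquad\text{and}\qquad\|\nabla f\|^2\ge2\mu f\ \text{ near }0.\tag{6}$$

*Proof* Normalize the function $g$ of Definition 2 so that $L=1$ and $\min g=0$. Choose $t\in]0,1[$ with $(1+t)/(\kappa+t)\ge\mu$, and let
$$e(w):=\min_{z\in\mathcal H}\Big(g(z)+\frac1{2t}\|w-z\|^2\Big).$$
The minimized function is strongly convex. Its minimizer $z$ is characterized by $w=z+t\nabla g(z)$, so it is a $(1-t)^{-1}$-Lipschitz function of $w$ which vanishes at $w=0$. We have
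$$\nabla e(w)=\nabla g(z)\qquad\text{and}\qquad e(w)=g(z)+\tfrac t2\|\nabla g(z)\|^2.$$
Hence $e^{-1}(0)=S$, and $\|\nabla e\|^2\ge2e/(\kappa+t)$ near $0$.

For each $x\in S$ we have $g\le\frac12\|\cdot-x\|^2$, and therefore $e\le\frac1{2(1+t)}\|\cdot-x\|^2$. The function $f:=(1+t)e$ has the required properties, with $\Lambda=(1+t)/(1-t)$. □

Let $\phi_t$ be the flow of $-\nabla f$. It is globally defined, it fixes each point of $S$, and $\phi_t$ is $e^{\Lambda t}$-Lipschitz. Put
$$u:=\sqrt{2f}\le d_S,\qquad\psi(z):=\beta\|z\|-u(z),\qquad V_\rho:=\{z:\beta\|z\|+u(z)<\beta\rho\}.$$
Note that $B(0,\beta\rho/2)\subset V_\rho\subset B(0,\rho)$.

**Lemma 4** *Assume that the second inequality in (6) holds on $B(0,\rho)$. The following hold for $z\in V_\rho$ and $t\geq 0$.*

*(a) The trajectory of $z$ stays in $V_\rho$. Along it, $\psi$ is nondecreasing and $\beta\|\cdot\|+u$ is nonincreasing. Moreover, $u(\phi_t(z))\le e^{-\mu t}u(z)$.*

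*(b) As $t\to\infty$, the mappings $\phi_t$ converge uniformly to a continuous retraction $\pi:V_\rho\to S\cap V_\rho$, and $d_S(z)\le u(z)/\beta$.*

*Proof* Let $z\notin S$ and $z_t:=\phi_t(z)$. By uniqueness of trajectories, $z_t\notin S$. As long as $z_t\in B(0,\rho)$, we have
$$\frac{d}{dt}u(z_t)=-\frac{\|\nabla f(z_t)\|^2}{u(z_t)}\le\min\big\{-\beta\|\dot z_t\|,\,-\mu\,u(z_t)\big\}.$$
This gives (a). It also shows that the length of the trajectory after time $t$ is at most $e^{-\mu t}u(z)/\beta$, which gives (b). □

Fix $\rho$ so small that the second inequality in (6) holds on $B(0,2\rho/\beta)$. Then $\pi$ is defined on $B(0,\rho)$. Set
$$\Omega:=\{z\in V_\rho:\psi(z)>0\},\qquad P:=(S\cap V_\rho)\setminus\{0\}.$$
Since $\psi$ does not decrease along the flow and $\psi(0)=0$, the mapping $\pi$ retracts $\Omega$ onto $P$.

The homotopy $(x,t)\mapsto\pi(tx)$ contracts $S\cap V_\rho$ to $0$ within $S$. It shows that $b_0(S,0)=0$ unless $0$ is isolated in $S$. In the isolated case $b_0=1$ and all other local Betti numbers vanish, so we disregard this case below.

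For $a>0$ and $\varepsilon\in]0,1]$, consider the shell
$$S_{a,\varepsilon}:=\{x\in S:a<\|x\|<(1+\varepsilon)a\}.$$

**Lemma 5** *For each $n\ge1$, there is an injective linear map $H_n(S,S\setminus\{0\})\to\widetilde H_{n-1}(\Omega)$ with the following property. Given $\varepsilon\in]0,1]$ and a class in its domain, the image of this class comes from $\widetilde H_{n-1}(S_{a,\varepsilon})$ for every sufficiently small $a$.*

*Proof* By excision, $H_n(S,S\setminus\{0\})=H_n(S\cap V_\rho,P)$. The map from $H_n(S\cap V_\rho)$ to this space factors through $H_n(S)$, so it is zero by the contraction above. Hence the connecting homomorphism into $\widetilde H_{n-1}(P)$ is injective. The map $\widetilde H_{n-1}(P)\to\widetilde H_{n-1}(\Omega)$ is injective too, because $P$ is a retract of $\Omega$. We take the composition.

Represent a class by a chain $c$ in $S\cap V_\rho$ with boundary in $P$. For small $a$, the support of $\partial c$ lies outside $B[0,2a]$. Subdivide $c$ until its simplices have diameter less than $\varepsilon a/2$, and let $c'$ be the part formed by the simplices meeting $B[0,(1+\varepsilon/2)a]$. Then $c-c'$ is a chain in $P$. The cycle $\partial c'=\partial c-\partial(c-c')$ is therefore homologous to $\partial c$ in $P$, and it is supported in $S_{a,\varepsilon}$. □

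Next we join points of $S$ by paths in $\Omega$. Given $\delta\in]0,2\beta[$, put $\eta:=(\beta-\delta/2)/4$. Call a pair $(x,y)$ of nonzero vectors *admissible* if
$$d_S(x)\le\eta\|x\|,\qquad d_S(y)\le\eta\|y\|,\qquad\|x-y\|\le\delta\min\{\|x\|,\|y\|\}.$$
For such a pair, define
$$\nu:=\frac{\|x-y\|^2}{4\min\{\|x\|^2,\|y\|^2\}}\le\frac{\delta^2}4,\qquad m:=\frac{x+y}{2(1-\nu)}.$$
Let $\gamma(x,y,\cdot):[0,1]\to\mathcal H$ be the path which goes affinely from $x$ to $m$ on $[0,1/2]$, and from $m$ to $y$ on $[1/2,1]$. It is constant when $x=y$. For each $C\geq 1$, the mapping $\gamma$ is Lipschitz on the admissible pairs with norms in $[1/C,C]$, with a constant depending only on $C$ and $\delta$.

**Lemma 6** *If $(x,y)$ is admissible, each point $z$ of the path $\gamma(x,y,\cdot)$ satisfies*
$$\psi(z)\ge\eta\min\{\|x\|,\|y\|\}\qquad\text{and}\qquad\|z\|\le(1-\delta/2)^{-1}\max\{\|x\|,\|y\|\}.$$

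*Proof* A direct expansion gives
$$(1-\nu)\big(\|m-x\|^2-\nu\|m\|^2\big)=\tfrac14\|x-y\|^2-\nu\|x\|^2\le0 .$$
Hence $m$ belongs to the set $\{z:\|z-x\|\le\frac\delta2\|z\|\}$. Since $\delta<2$, this set is a ball, and it contains $x$. Every $z\in[x,m]$ therefore belongs to it. This yields $\|x\|/2\le\|z\|\le\|x\|/(1-\delta/2)$, along with
$$u(z)\le\|z-x\|+d_S(x)\le(\delta/2+2\eta)\|z\| .$$
Thus $\psi(z)\ge2\eta\|z\|\ge\eta\|x\|$. The segment $[m,y]$ is treated in the same way. □

In particular, for small $a$, any two points of $S_{a,\varepsilon}$ at distance at most $\delta a$ are joined in $\Omega$ by a path depending continuously on them.

**Theorem 2** *Let $S$ be a $\kappa$-PŁ set near $\bar x$. The following hold.*

*(a) If $\kappa<3$, then $b_1(S,\bar x)\le(1+\kappa)/(3-\kappa)$.*

*(b) If $\kappa<5/3$, then $\sum_{n\ge0}b_n(S,\bar x)\le1$.*

*Proof* (a) Take $\mu>1/2$, $\delta\in]\sqrt2,2\beta[$ and $\varepsilon$ with $\sqrt2(1+\varepsilon)<\delta$. For small $a$, points of $S_{a,\varepsilon}$ lying in different path components of $\Omega$ are more than $\delta a$ apart. By (3), the number $N$ of components meeting $S_{a,\varepsilon}$ satisfies
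$$N-1\le\frac{2(1+\varepsilon)^2}{\delta^2-2(1+\varepsilon)^2}.$$
By Lemma 5, the right-hand side bounds $b_1(S,0)$. It remains to let $\varepsilon\to0$, $\delta\to2\beta$ and $\mu\to2/(\kappa+1)$.

(b) Take $\mu>3/4$, $\delta\in]\sqrt3,2\beta[$ and $\varepsilon$ with $\sqrt3(1+\varepsilon)<\delta$. Suppose that the sum is at least $2$. By Lemma 5, for small $a$ the shell $Y:=S_{a,\varepsilon}$ carries two homogeneous reduced homology classes $c,c'$ whose images in $\widetilde H_*(\Omega)$ are linearly independent. Choose homogeneous classes $\omega,\omega'\in H^*(\Omega)$ with
$$\langle\omega,c\rangle=\langle\omega',c'\rangle=1,\qquad\langle\omega,c'\rangle=0 .$$
Denote by $\omega_i,\omega_i'$ their pullbacks under the $i$-th projection $Y^3\to Y\subset\Omega$.

By (3), the three open sets
$$D_{ij}:=\{(y_1,y_2,y_3)\in Y^3:\|y_i-y_j\|<\delta a\},\qquad i<j,$$
cover $Y^3$. On $D_{ij}$, Lemma 6 shows that the $i$-th and $j$-th projections are homotopic as mappings into $\Omega$. Hence $\omega_i-\omega_j$ and $\omega'_i-\omega'_j$ come from $H^*(Y^3,D_{ij})$. The relative cup product then gives
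$$(\omega_1-\omega_2)(\omega_2-\omega_3)(\omega_3'-\omega_1')=0\quad\text{in }H^*(Y^3).\tag{7}$$

Evaluate (7) on $c\times c\times c'$. A monomial in which one of the three indices is missing contributes zero, because $c$ and $c'$ are reduced. The only other monomials are $\omega_1\omega_2\omega_3'$ and $-\omega_2\omega_3\omega_1'$. The first contributes $\pm1$, and the second contributes $0$ since $\langle\omega,c'\rangle=0$. This contradicts (7). □

For $\kappa<3$, inequality (3) provides a weak substitute for compactness. It is enough to bound each local Betti number.

**Theorem 3** *For every $n\geq 0$ and $\kappa\in[1,3[$, there is a real $C(n,\kappa)$ such that*
$$b_n(S,\bar x)\le C(n,\kappa)$$
*for every Hilbert space, every field, and every set $S$ which is a $\kappa$-PŁ set near $\bar x$.*

*Proof* We may suppose that $k:=n-1\ge0$. Fix $\mu\in]1/2,2/(\kappa+1)[$ and $\delta\in]\sqrt2,2\beta[$, depending only on $\kappa$. In this proof, *bounded* means bounded in terms of $n$ and $\kappa$ only.

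Let $W$ be a finite-dimensional subspace of $H_n(S,S\setminus\{0\})$, viewed inside $H_k(\Omega)$ through Lemma 5. We must bound $\dim W$. Take $a$ so small that $W$ comes from $S_{a,1}$. Replacing $f$ by $a^{-2}f(a\,\cdot)$ changes neither $\mu$ nor $\Lambda$. We may thus assume that $a=1$ and that $V_\rho$ contains a ball about $0$ of any prescribed bounded radius.

Consider a mapping into $\mathcal H$ defined on a $\Delta$-complex, or on its product with $[0,1]$. Call it *controlled* if, for some bounded $C$:

- its values satisfy $\psi\ge1/C$ and $\|\cdot\|\le C$;
- it is $C$-Lipschitz on each standard simplex $\Delta^j$, or on each prism $\Delta^j\times[0,1]$.

The construction below has boundedly many steps, so all the controlled mappings which occur take their values in $\Omega$.

**Step 1.** There are a finite simplicial complex $Z$ of dimension at most $k$ and a continuous mapping $Z\to S_{1,1}$ such that the image of $H_k(Z)$ in $H_k(\Omega)$ contains $W$. Subdivide $Z$ until the image of each simplex has diameter at most $\beta/4$, and order the vertices. Let $\iota$ be the mapping which is affine on simplices and has the same values at the vertices.

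The linear homotopy between the two mappings stays within $\beta/4$ of $S_{1,1}$, where $\psi\ge\beta/2$. Hence $\iota$ is controlled and $W\subset\iota_*H_k(Z)$.

**Step 2.** Let $Z^j$ be the $j$-skeleton of $Z$. By induction on $j\le k$, we construct:

- a $\Delta$-complex $Q_j$ with boundedly many simplices;
- a mapping $\theta_j:Z^j\to Q_j$ which is, on each simplex, the characteristic mapping of a simplex of the same dimension;
- a controlled mapping $h_j:Q_j\to\Omega$, together with a controlled homotopy from $\iota|_{Z^j}$ to $h_j\circ\theta_j$.

For $j=-1$ everything is empty. Assume that the construction is done for $j-1$.

Extend the homotopy over each $j$-simplex by means of a fixed Lipschitz retraction
$$\Delta^j\times[0,1]\to(\Delta^j\times\{0\})\cup(\partial\Delta^j\times[0,1]).$$
Then follow it by the flow $\phi_t$ for $0\le t\le T$. By Lemma 4, a bounded time $T$ suffices to ensure $d_S\le\eta\|\cdot\|$ at the end, and the resulting homotopy is controlled. Its terminal mapping equals $\phi_T\circ h_{j-1}\circ\theta_{j-1}$ on $Z^{j-1}$. Denote by $g_\sigma:\Delta^j\to\Omega$ the restriction of this terminal mapping to a $j$-simplex $\sigma$.

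Sort the $j$-simplices into classes according to the ordered list of the images of their facets under $\theta_{j-1}$. There are boundedly many classes, and within each class the mappings $g_\sigma$ agree on $\partial\Delta^j$. Call two simplices $\sigma,\sigma'$ of the same class *close* if $(g_\sigma(s),g_{\sigma'}(s))$ is admissible for all $s\in\Delta^j$. In each class, select a maximal family of pairwise non-close simplices.

We claim that each selected family has bounded cardinality. Put $\delta_1:=(\delta+\sqrt2)/2$. The mappings $g_\sigma$ are $C$-Lipschitz with norms in $[1/C,C]$, for a bounded $C$. Hence there is a net of bounded size in $\Delta^j$ which contains, for each non-close pair, a point $s$ with
$$\|g_\sigma(s)-g_{\sigma'}(s)\|\ge\delta_1\min\{\|g_\sigma(s)\|,\|g_{\sigma'}(s)\|\}.\tag{8}$$
Color the pair by such a point $s$.

Choose $\varepsilon>0$ with $\sqrt2(1+\varepsilon)<\delta_1$, and cover $[1/C,C]$ by boundedly many intervals $[r,(1+\varepsilon)r]$. By (3) and (8), a family whose pairs all have color $s$ contains only boundedly many simplices with $\|g_\sigma(s)\|$ in a given interval. Monochromatic families are therefore bounded, and Ramsey's theorem proves the claim.

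For each selected simplex $\sigma'$, attach a $j$-simplex to $Q_{j-1}$ along the corresponding list of facets. This defines $Q_j$. Let $h_j$ be equal to $\phi_T\circ h_{j-1}$ on $Q_{j-1}$, and to $g_{\sigma'}$ on the simplex attached for $\sigma'$.

By maximality, each $j$-simplex $\sigma$ is close to some selected $\sigma'$ of its class. Extend $\theta_{j-1}$ to $\theta_j$ by sending $\sigma$ to the simplex attached for $\sigma'$. The homotopy
$$(s,t)\mapsto\gamma\big(g_\sigma(s),g_{\sigma'}(s),t\big)$$
is controlled by Lemma 6, and it is stationary on $\partial\Delta^j$. Appending it to the previous homotopy completes the induction.

**Step 3.** The mapping $\iota$ is homotopic in $\Omega$ to $h_k\circ\theta_k$. Hence $W$ lies in the image of $H_k(Q_k)$, whose dimension is at most the number of $k$-simplices of $Q_k$. This number is bounded. □

## 5 Thresholds for the Slope and the Condition Number

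We now collect the results. Put
$$\alpha_*:=\sqrt{\frac{3+\sqrt2}{6}}=0.8577\ldots,\qquad\kappa_*:=\frac2{\alpha_*^2}-1=\frac{29-12\sqrt2}{7}=1.7184\ldots$$

**Theorem 4** *Let $\alpha\in]0,1]$ and $\kappa:=2/\alpha^2-1$. The following hold.*

*(a) If $\alpha>\sqrt3/2$ (that is, $\kappa<5/3$), then $\sum_nb_n(S,\bar x)\le1$ for every closed set $S$ in a Hilbert space which is $\alpha$-far near $\bar x$.*

*(b) Let $\alpha>1/\sqrt2$ (that is, $\kappa<3$), let $n\geq 1$, and let $N$ be the integer part of $1/(2\alpha^2-1)$. The supremum $\mathrm B_n(\alpha)$ of $b_n(S,\bar x)$, over all Hilbert spaces and all closed sets which are $\alpha$-far near $\bar x$, satisfies*
$$N^n\le\mathrm B_n(\alpha)<+\infty\qquad\text{and}\qquad\mathrm B_1(\alpha)=N .$$
*In particular, $\mathrm B_n(\sqrt3/2)\ge2^n$.*

*(c) If $\alpha<\alpha_*$ (that is, $\kappa>\kappa_*$), then every finite simplicial complex has an iterated suspension which is homotopy equivalent to the link of a globally $\alpha$-far polyhedral cone in some Euclidean space.*

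*(d) If $\alpha\le1/\sqrt2$ (that is, $\kappa\ge3$), then every finite simplicial complex is homeomorphic to the link of a globally $\alpha$-far polyhedral cone in some Euclidean space. In particular, no $b_n$ with $n\ge1$ admits a bound.*

*All four assertions remain true with $\kappa$-PŁ sets in place of $\alpha$-far sets.*

*Proof* By Proposition 1, it suffices to prove the upper bounds for $\kappa$-PŁ sets and to construct the examples as $\alpha$-far sets.

(a) This is Theorem 2(b).

(b) Finiteness is Theorem 3. Since $(1+\kappa)/(3-\kappa)=1/(2\alpha^2-1)$, Theorem 2(a) gives $\mathrm B_1(\alpha)\le N$.

For the lower bound, let $G$ be the disjoint union of $n$ complete graphs on $N+1$ vertices, so that $\lambda(G)=N$. By Theorem 1, the cone $K:=K(G,1/N)$ is globally $\alpha$-far, because $(1+1/N)/2\ge\alpha^2$. Its link is the join of $n$ sets of $N+1$ points. By (2), $b_n(K,0)=N^n$.

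(c) In view of (d), we may suppose that $\alpha>1/\sqrt2$. Then $\tau:=2\alpha^2-1$ lies in $]0,\sqrt2/3[$. Proposition 2(b) provides a graph $G$ with $\tau\lambda(G)\le1$ whose independence complex has the required homotopy type. Apply Theorem 1 to $K(G,\tau)$.

(d) Apply Theorem 1 with $\tau=0$ to the graph of Proposition 2(a), and use (2). □

**Remark 1** By (c) and (2), every finite sequence of finitely generated abelian groups occurs, up to a shift of degrees, as the integral local homology of a $0.857$-far cone. The same cone is the set of minimizers of a function with Lipschitz gradient which satisfies the PŁ inequality on the whole space with condition number $1.73$. By (b), the shift cannot be bounded independently of the groups.

**Remark 2** Taking $\tau=1/\max\{1,\lambda(G)\}$ in the proof of (d) shows that each individual finite complex is the link of a globally $\alpha$-far cone for some $\alpha>1/\sqrt2$. By (b), these slopes must tend to $1/\sqrt2$ along any sequence of complexes whose Betti numbers in a fixed degree tend to infinity.

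**Remark 3** Two questions are left open. The first is whether (c) holds for all $\alpha<\sqrt3/2$; by (a), it fails for $\alpha>\sqrt3/2$. The second is the growth of $\mathrm B_n(\alpha)$, for which the proof of Theorem 3 gives only a very large bound. The examples in (b) suggest asking whether $\mathrm B_n(\alpha)\le(2\alpha^2-1)^{-n}$. We have proved this only for $n=1$ and for $\alpha>\sqrt3/2$.
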